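# Dimension-free marginal guarantees for penalized Langevin dynamics on smooth, local, log-concave targets with bounded mean and covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a distribution on $\mathbb R^p$ whose potential is convex and smooth, and whose coordinates interact along a graph of polynomial growth. Strong convexity is not required. We assume that the covariance is bounded in operator norm and that each coordinate of the starting point is at bounded distance from its mean. We prove that Langevin dynamics with a suitable vanishing quadratic penalty reaches Wasserstein accuracy $\varepsilon$ in every coordinate in time $\mathrm{polylog}(1/\varepsilon)$, independently of $p$. Its Euler discretization needs $\varepsilon^{-2}\mathrm{polylog}(1/\varepsilon)$ steps. The joint law is approximated in total variation in time $\mathrm{polylog}(p/\varepsilon)$, or with an expected number $p\,\mathrm{polylog}(p/\varepsilon)$ of single-site Gibbs updates. The gain due to the penalty can be exponential: for every $\delta>0$, if the degree of growth of the graph is large enough, the unpenalized dynamics may need time $p^{1/2-\delta}$ under the same assumptions.

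## 1 Introduction

Guarantees for gradient-based samplers are most complete for strongly log-concave targets. In that case two copies of the Langevin diffusion driven by the same noise approach each other at a fixed exponential rate, wherever they start. Many models of spatial statistics and imaging lack this property. A Huber or logistic likelihood with an edge-preserving prior, for instance, gives a potential that is convex but grows only linearly. Such models have another useful feature: each coordinate interacts only with its neighbours.

We study densities
$$\pi(x)\propto e^{-f(x)},\qquad x\in\mathbb R^p,$$
under the following assumption, in which $d\ge1$ is an integer.

**Assumption A$(d,V,\lambda,R)$.**

1. The function $f$ is of class $C^2$ and $0\preceq\nabla^2f\preceq I$.
2. There is a graph on $\{1,\dots,p\}$ whose balls satisfy $|B(i,r)|\le V(1+r)^d$ for all $i$ and $r\ge0$, such that $\partial_i\partial_jf\equiv0$ whenever $\operatorname{dist}(i,j)\ge2$.
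3. For $X\sim\pi$, we have $\operatorname{Cov}(X)\preceq\lambda I$ and $\max_i|\mathbb EX_i|\le R$.

The second item covers all finite-range interactions on subsets of $\mathbb Z^d$, with no translation invariance. A gradient-Lipschitz constant $M\neq1$ is handled by rescaling, which replaces $(\lambda,R)$ by $(M\lambda,\sqrt M R)$. The origin plays the role of the initial guess.

The Langevin dynamics is
$$dX_t=-\nabla f(X_t)\,dt+\sqrt2\,dW_t.\tag{LD}$$
The Kannan–Lovász–Simonovits (KLS) conjecture is now a theorem: the Poincaré constant of every log-concave law $\rho$ is at most $C_{\rm KLS}\|\operatorname{Cov}(\rho)\|_{\rm op}$, for a universal $C_{\rm KLS}\ge1$ (Bizeul, Klartag and Lehec, 2026, Theorem 1.1, building on a criterion of Song and Zhang). Hence LD converges in dimension-free time from a warm start. This leaves open what happens from a cold start, whose $\chi^2$-divergence from $\pi$ is typically at least exponential in $p$.

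For that situation, Karagulyan and Dalalyan (2020) introduced the penalized Langevin dynamics
$$dL_t=-\big(\nabla f(L_t)+\alpha(t)L_t\big)\,dt+\sqrt2\,dW_t,\qquad L_0=0,\tag{PLD}$$
where $\alpha$ decreases to zero. With $\alpha(t)\sim1/(2t)$, they obtained a Wasserstein error of order $\mathbb E|X|^2\log(t)/\sqrt t$. They asked what could be hoped for if the KLS conjecture were true, and they left the discretization open.

We show that under Assumption A the penalty restores most of what strong convexity provides. Every coordinate of PLD converges at a rate independent of $p$, and this survives discretization. The full vector can be sampled to high accuracy with nearly linear work. The penalty is necessary for the Langevin result: LD may need time $p^{1/2-\delta}$ where PLD needs time $\mathrm{polylog}(p)$. The schedule $1/(2t)$ may need polynomial time as well.

Section 2 states the main bound and applies it to two schedules. Section 3 gives the nearly linear sampler, and Section 4 the lower bounds. Section 5 discusses prior work and Section 6 concludes. The main theorem is proved in Section 7, and the other proofs are in the appendix.

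We end with some notation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_{L^q}=(\mathbb E|\xi|^q)^{1/q}$. The law of $L_t$ is $\nu_t$. Throughout,
$$m=6d+10,\qquad \kappa=C_{\rm KLS}\lambda,\qquad \Delta=2^dV\ge\max_i|B(i,1)|.$$
Unless stated otherwise, $C$ denotes constants depending only on $(d,V)$.

## 2 Convergence of penalized Langevin dynamics

We treat PLD and its discretization together. For a step size $h>0$ put $\underline s=h\lfloor s/h\rfloor$, and for $h=0$ put $\underline s=s$. Let
$$dL_s=-\big(\nabla f(L_{\underline s})+\alpha(s)L_{\underline s}\big)\,ds+\sqrt2\,dW_s,\qquad L_0=0.\tag{1}$$
For $h=0$ this is PLD. For $h>0$, the values at multiples of $h$ form the Euler scheme of PLD. In that case we require $\alpha$ to be constant on each interval $[kh,(k+1)h)$, and the final time to be a multiple of $h$.

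Let $X$ solve (LD) with the same Brownian motion and with $X_0\sim\pi$ independent of $W$. Thus $X_t\sim\pi$ for all $t$.

**Theorem 1.** *Suppose that A$(d,V,\lambda,R)$ holds, and let $\alpha:[0,\infty)\to[0,1]$ be non-increasing and right-continuous. There is $C_0=C_0(d,V)$ with the following property. Let*
$$\ell\ge C_0(\lambda^3+R),\qquad \ell^6\le t\le e^{\ell/C_0},\qquad h\in\{0\}\cup[e^{-\ell},\ell^{-2m}],$$
*and set $\beta(t)=\int_0^t\alpha(s)\mathbf 1\{\alpha(s)\le\ell^{-m}\}\,ds$. Then*
$$\max_i\|L_{t,i}-X_{t,i}\|_{L^2}\le \ell^2t^{d+1}e^{-\beta(t)}+\ell^m\big(\alpha(t-\ell^6)+\sqrt h\big)+e^{-\ell/8}.\tag{2}$$

The dimension does not appear in (2). One coupling serves all the coordinates, so the $W_2$ error of any $k$-dimensional coordinate marginal is at most $\sqrt k$ times the right-hand side.

The first term measures how well the penalty has erased the starting point. The second is the bias, and it involves only the recent values of $\alpha$. This suggests keeping a small penalty for a while and then switching it off.

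**Proposition 1.** *Suppose that A$(d,V,\lambda,R)$ holds and let $\varepsilon\in(0,1)$. For $C$ large enough, set*
$$\ell=\big\lceil C(\lambda^3+R+\log(1/\varepsilon))\big\rceil,\qquad \alpha=\ell^{-m}\mathbf 1_{[0,\ell^{m+1})},\qquad t=2\ell^{m+1}.$$

*(a) PLD satisfies $\max_i\|L_{t,i}-X_{t,i}\|_{L^2}\le\varepsilon$.*

*(b) So does the Euler scheme with $1/h=\lceil4\ell^{2m}/\varepsilon^2\rceil$, which takes at most $10\,\ell^{3m+1}\varepsilon^{-2}$ steps.*

*(c) If $\log(1/\varepsilon)$ is replaced by $\log(p/\varepsilon)$ in the definition of $\ell$, then PLD satisfies $W_2(\nu_t,\pi)\le\varepsilon$ and $\|\nu_{t+1}-\pi\|_{\rm TV}\le\varepsilon$.*

This schedule depends on $\varepsilon$, $\lambda$ and $R$. The next one depends only on $d$.

**Proposition 2.** *Suppose that A$(d,V,\lambda,R)$ holds and let $\alpha(s)=(d+2)/(d+2+s)$. Whenever $\log t\ge\lambda^3+R+C$, PLD satisfies*
$$\max_i\|L_{t,i}-X_{t,i}\|_{L^2}\le\frac{C(\log t)^C}{t}.$$

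The proof of Theorem 1 combines two contractions. Although $\nabla^2f$ may be degenerate everywhere, its time average along the stationary path is positive definite with high probability. This makes the stationary path stable under perturbations that are small *in each coordinate*, however large their Euclidean norm. The penalized equation therefore has a solution close to that path. The penalty then supplies a global contraction, which brings $L$ to this solution.

## 3 The counterpart for Gibbs sampling: nearly linear work

The Euler scheme has a cost polynomial in $1/\varepsilon$. For high accuracy we use Gibbs updates, each of which redraws one coordinate from its conditional law given its neighbours. The penalty is now removed one site at a time.

Let $\ell=\lceil C(\lambda^3+R+\log(p/\varepsilon))\rceil$ and $\gamma=\ell^{-m}$, and define
$$\pi^{(k)}(x)\propto\pi(x)\exp\Big(-\frac\gamma2\sum_{j>k}x_j^2\Big),\qquad k=0,\dots,p.$$

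* **Stage 0.** Start from $\mathcal N(0,I)$ and make $2p\ell/\gamma$ Gibbs updates for $\pi^{(0)}$ at independent uniform sites.
* **Stage $k=1,\dots,p$.** For a time $\ell^8$, make Gibbs updates for $\pi^{(k)}$ at the sites of $B(k,\ell^9)$, according to independent Poisson clocks of rate one.

**Theorem 2.** *Suppose that A$(d,V,\lambda,R)$ holds, $\varepsilon\in(0,1)$, and $C$ is large enough. The law of the output is within $\varepsilon$ of $\pi$ in total variation. The expected number of single-site updates is at most $p\,\ell^{9d+12}$.*

For fixed $(d,V,\lambda,R)$, the dependence on $p$ is optimal up to logarithmic factors, since the output has $p$ coordinates. The main point of the proof is that all the laws $\pi^{(k)}$ have covariance at most $C\ell^6I$.

## 4 The penalty is necessary

One might expect the spectral gap and locality to make LD itself converge quickly. They do not.

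**Theorem 3.** *Let $R>0$.*

*(a) For every $K\ge0$ there are $d\le16K+48$ and $V,\lambda,c>0$ such that, for infinitely many $p$, some target satisfying A$(d,V,\lambda,R)$ has the following property. For every schedule with $0\le\alpha(t)\le K/(1+t)$, PLD satisfies*
$$\max_i|\mathbb EL_{t,i}-\mathbb EX_{t,i}|\ge ct^2\quad\text{and}\quad\|\nu_t-\pi\|_{\rm TV}\ge\tfrac12\qquad\text{for }1/c\le t\le p^c.$$

*(b) For every $\delta>0$ there are $d,V,\lambda$ such that, for infinitely many $p$, some target satisfying A$(d,V,\lambda,R)$ has the following property. With $\alpha\equiv0$,*
$$\|\nu_t-\pi\|_{\rm TV}\ge\tfrac12\qquad\text{for all }t\le p^{1/2-\delta}.$$

Part (b) and Proposition 1(c) give an exponential separation between LD and PLD, on the same targets and from the same starting point. Part (a) with $K=1/2$ covers the schedule $1/(2\mathbb E|X|^2+2t)$ of Karagulyan and Dalalyan (2020). It also shows that the numerator in the schedule of Proposition 2 has to grow linearly with $d$.

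The examples live on a tree whose branchings become rarer towards the root. The dynamics gathers the small initial errors of the many leaves into very large errors at a few high vertices.

## 5 Prior work and outlook

The process PLD is due to Karagulyan and Dalalyan (2020), whose bound requires no locality. Their proof follows the laws proportional to $\pi(x)e^{-\gamma|x|^2/2}$, which also form the Gaussian cooling path of Cousins and Vempala (2018). For general log-concave targets, Brazitikos and Milman (2026) control the second moment along this path. Kook and Vempala (2026) prove thin-shell stability along it, and deduce a cold-start algorithm for isotropic targets with $\tilde O(p^{5/2})$ evaluation queries, against $\tilde O(p^2)$ from a warm start. Gao, Ji and Liu (2026) show that a Gaussian tilt can inflate the covariance by a factor of order $p^{2/5}$. Under Assumption A, Theorem 2 pays only a polylogarithmic price for the cold start.

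The closest guarantees for marginals concern the delocalization of the discretization bias. Chen, Cheng, Niles-Weed and Weare (2024) proved it for sparse strongly convex potentials. Lacker and Zhou (2025) removed a logarithmic factor and relaxed strong convexity to functional inequalities of log-Sobolev and transport type. Such hypotheses force Gaussian tails, whereas Assumption A allows exponential tails. For strongly convex potentials, nearly linear work follows from Ascolani, Lavenant and Zanella (2024), whose inequality we use. The classical theory of spin systems (Stroock and Zegarliński, 1992; Yoshida, 2001) assumes mixing uniformly over volumes and boundary conditions. We assume a covariance bound for one measure.

Several of our tools are classical. The linear equation for the difference of two coupled lattice diffusions appears in Funaki and Spohn (1997). Lemma 3 is the persistent excitation argument of adaptive control (Morgan and Narendra, 1977; Anderson, 1977). Repairing a sample locally after a local change of the model is the theme of Feng, Vishnoi and Yin (2019). In Theorem 1, the KLS theorem is used only to bound the Poincaré constant of $\pi$.

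We have not optimized the exponents, and we do not know whether time $O(\log p)$ suffices in Proposition 1(c). The examples of Theorem 3 use a large $d$ and a starting point at distance $R>0$ from the mean in each coordinate. They do not settle the behaviour of LD on the planar lattice, or from the exact mean. Non-smooth potentials are also left open.

## 6 Conclusion

For smooth convex potentials on graphs of polynomial growth, bounds on the mean and the covariance can replace strong convexity, provided that a vanishing penalty is used. Marginals then converge in dimension-free time, and the joint law can be sampled with nearly linear work. Without the penalty, the Langevin mixing time can be close to $\sqrt p$.

## 7 Proof of Theorem 1

Integration by parts gives $\mathbb E[\nabla f(X)(X-\mathbb EX)^\top]=I$ and $\mathbb E[\nabla f(X)\nabla f(X)^\top]=\mathbb E\nabla^2f(X)$ for $X\sim\pi$. By the Cauchy–Schwarz inequality, we obtain the Cramér–Rao bound
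$$\mathbb E\nabla^2f(X)\succeq I/\lambda\succeq I/\kappa.\tag{3}$$
In particular $\lambda\ge1$, so $\ell\ge C_0$. We take $C_0$ large enough for powers of $\ell$ to absorb the constants $C$.

We first state four lemmas, which are proved in Appendix A. A matrix is called *local* if its $(i,j)$ entry vanishes whenever $\operatorname{dist}(i,j)\ge2$.

**Lemma 1.** *Let $A_s$ be symmetric local matrices with $0\preceq A_s\preceq I$, constant on grid intervals if $h>0$. If $\dot z_s=-(A_s+\alpha(s)I)z_{\underline s}+r_s$, then $z_t=J_{0,t}z_0+\int_0^tJ_{s,t}r_s\,ds$, where*
$$\|J_{s,t}\|\le e^{-\int_{s'}^t\alpha},\qquad |J_{s,t}(i,j)|\le\min\big\{1,e^{6(t-s)-\operatorname{dist}(i,j)}\big\}.$$
*Here $s'$ is the first grid point not smaller than $s$, and $s'=s$ if $h=0$.*

By polynomial growth, for $\tau\ge1$,
$$\sum_j\min\big\{1,e^{6\tau-\operatorname{dist}(i,j)}\big\}\le C\tau^d,\qquad\sum_{j\notin B(i,7\tau)}e^{6\tau-\operatorname{dist}(i,j)}\le Ce^{-\tau/2}.\tag{4}$$

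**Lemma 2.** *For all $j$ and $s$, we have $\|X_{s,j}\|_{L^4}\le\ell$, $\|\partial_jf(X_s)\|_{L^4}\le C$ and $\mathbb P(|X_{s,j}|>\ell^2/2)\le e^{-2\ell}$. Moreover, for $0<\tau\le1$,*
$$\mathbb P\Big(\sup_{u\le\tau}|X_{s+u,j}-X_{s,j}|>\ell\sqrt\tau\Big)\le4e^{-\ell^2/16}.$$

Put $T=\ell^2$. A family of symmetric matrices $A_s$ is *exciting on $[0,t]$* if
$$\frac1T\int_{nT}^{(n+1)T}A_s\,ds\succeq\frac I{2\kappa}\qquad\text{for all integers }n\ge0\text{ with }(n+1)T\le t.$$

**Lemma 3.** *Suppose that $0\preceq A_s\preceq2I$ and that $A_s$ is exciting on $[0,t]$. Then the flow of $\dot u=-A_su$ over any subinterval of $[0,t]$ of length at least $\ell^6$ has norm at most $e^{-\ell}$.*

**Lemma 4.** *Let $U$ be an adapted, absolutely continuous process with $\|U_s\|_\infty\le3\Delta/\ell$ and $\|\dot U_s\|_\infty\le3\Delta/\ell$. Let $\mu$ be a probability measure on $[0,1]$ and $\Lambda$ a set of sites. With probability at least $1-t|\Lambda|e^{-2\ell}$, the $\Lambda\times\Lambda$ block of $\int\nabla^2f(X_s+\theta U_s)\,\mu(d\theta)$ is exciting on $[0,t]$.*

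Lemma 4 needs no modulus of continuity for the Hessian. The central step is the following stability property of the stationary path.

**Lemma 5.** *Let $\ell$ and $h$ be as in Theorem 1. Let $P$ be the coordinate projection on a set $\Lambda$, and suppose that $|\Lambda|\le e^{\ell/8}$ and $t\le e^{\ell/8}$. Let $\alpha\le\ell^{-m}$ be non-increasing, and let $\Gamma_s$ be deterministic diagonal matrices with $0\preceq\Gamma_s\preceq\alpha(s)I$. Define $Y=X+U$ by*
$$U_0=0,\qquad\dot U_s=P\big[\nabla f(X_s)-\nabla f(Y_{\underline s})-\Gamma_sY_{\underline s}\big].\tag{5}$$
*With probability at least $1-e^{-\ell}$, the following statements hold.*

*(a) $\|U_s\|_\infty\le1/\ell$ and $\|PX_s\|_\infty\le\ell^2$ for all $s\le t$.*

*(b) $\|U_t\|_\infty\le\ell^m\big(\alpha((t-\ell^6)_+)+\sqrt h\big)+e^{-\ell/2}$.*

*(c) The $\Lambda\times\Lambda$ block of $\nabla^2f(Y_s)$ is exciting on $[0,t]$.*

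*Proof.* Let $\Lambda^+$ be the set of sites at distance at most one from $\Lambda$. Let $\sigma$ be the infimum of the times at which either $\|U_s\|_\infty\ge1/\ell$ or one of the bounds
$$|X_{s,j}|\le\ell^2,\qquad|X_{s,j}-X_{\underline s,j}|\le\ell\sqrt h\qquad(j\in\Lambda^+)\tag{6}$$
fails. Each row of $\nabla^2f$ has at most $\Delta$ nonzero entries, all bounded by one. Hence, for $s<\sigma$,
$$\|\dot U_s\|_\infty\le\Delta(\ell\sqrt h+1/\ell)+2\ell^{2-m}\le3\Delta/\ell.$$
Lemma 4 therefore applies to the stopped process $U_{s\wedge\sigma}$. We use it with the uniform measure and with the point mass at $1$. Set
$$A_s=P\int_0^1\nabla^2f(X_s+\theta U_{s\wedge\sigma})\,d\theta\;P.$$
Let $\mathcal E$ be the event that (6) holds on $[0,t+1]$ and that the $\Lambda\times\Lambda$ blocks of $A_s$ and $\nabla^2f(X_s+U_{s\wedge\sigma})$ are exciting on $[0,t]$. Apply Lemma 2 at integer times, on unit intervals and on grid intervals. Together with Lemma 4, this gives
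$$\mathbb P(\mathcal E^c)\le Ce^{\ell/4}\big(e^{-2\ell}+e^{\ell}e^{-\ell^2/16}\big)\le e^{-\ell}.$$

For $s<\sigma$, equation (5) reads $\dot U_s=-A_sU_s+e_s$, where
$$e_s=P\big[\nabla f(Y_s)-\nabla f(Y_{\underline s})-\Gamma_sY_{\underline s}\big]$$
satisfies
$$\|e_s\|_\infty\le\Delta\big(\ell\sqrt h+3\Delta h/\ell\big)+2\ell^2\alpha(s)\le2\ell^2\big(\sqrt h+\alpha(s)\big)\le1.$$
Thus $U_s=\int_0^sG_{u,s}e_u\,du$ for $s\le\sigma\wedge t$, where $G$ is the flow of $-A$ on $\mathbb R^\Lambda$.

When $s-u\le\ell^6$, Lemma 1 (with no penalty and no discretization) and (4) bound the absolute row sums of $G_{u,s}$ by $C\ell^{6d}$. When $s-u\ge\ell^6$, Lemma 3 bounds them by $|\Lambda|e^{-\ell}$ on $\mathcal E$. Since $6d+8=m-2$, we obtain on $\mathcal E$
$$\|U_s\|_\infty\le C\ell^{m-2}\big(\sqrt h+\alpha((s-\ell^6)_+)\big)+e^{-\ell/2},\qquad s\le\sigma\wedge t.\tag{7}$$
The right-hand side is at most $2C\ell^{-2}+e^{-\ell/2}<1/\ell$. But on $\mathcal E$, the inequality $\sigma\le t$ would imply $\|U_\sigma\|_\infty=1/\ell$. So $\sigma>t$, and (a), (b) and (c) follow. ∎

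We now prove the theorem. Fix a site $i$ and put
$$\zeta_s=\nabla f(X_s)-\nabla f(X_{\underline s})-\alpha(s)X_{\underline s}.$$
By Lemma 2, $\|\zeta_{s,j}\|_{L^4}\le2\ell$.

Let $Y=X+U$, where $U$ is any absolutely continuous process with $U_0=0$. The difference $z=L-Y$ satisfies the equation of Lemma 1 with $z_0=-X_0$ and
$$A_s=\int_0^1\nabla^2f(Y_{\underline s}+\theta z_{\underline s})\,d\theta,\qquad r_s=\nabla f(X_s)-\nabla f(Y_{\underline s})-\alpha(s)Y_{\underline s}-\dot U_s.\tag{8}$$

First take $U=0$, so that $r=\zeta$. The entrywise bounds of Lemma 1 are deterministic. Minkowski's inequality and (4) therefore give the crude estimate
$$\|L_{t,i}-X_{t,i}\|_{L^4}\le C\ell t^{d+1}.\tag{9}$$

Next let $t_0=t\wedge\inf\{s:\alpha(s)\le\ell^{-m}\}$. This is a grid point when $h>0$, and $\beta(t)=\int_{t_0}^t\alpha$. Let $\Lambda=B(i,7t)$, which has at most $e^{\ell/8}$ elements. Take $U=0$ on $[0,t_0]$, and let $U$ solve (5) afterwards with $\Gamma_s=\alpha(s)I$. By stationarity of $X$, Lemma 5 applies from time $t_0$. Denote its event by $\mathcal E$.

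For $s<t_0$ we have $r_s=\zeta_s$ and $\|J_{s,t}\|\le e^{-\beta(t)}$. For $s>t_0$, the vector $r_s$ vanishes on $\Lambda$, and $|r_{s,j}|\le|\zeta_{s,j}|+1$ on $\mathcal E$. Define
$$\xi_j=|X_{0,j}|+\int_0^t(|\zeta_{s,j}|+1)\,ds,$$
so that $\|\xi_j\|_{L^2}\le C\ell t$. On $\mathcal E$, Lemma 1 yields
$$|z_{t,i}|\le e^{-\beta(t)}\sum_{j\in\Lambda}\xi_j+\sum_{j\notin\Lambda}e^{6t-\operatorname{dist}(i,j)}\xi_j.$$
By (4), it follows that
$$\|z_{t,i}\mathbf 1_{\mathcal E}\|_{L^2}\le C\ell t^{d+1}e^{-\beta(t)}+C\ell te^{-t/2}.$$

We have $L_{t,i}-X_{t,i}=z_{t,i}+U_{t,i}$. On $\mathcal E$, Lemma 5(b) and the monotonicity of $\alpha$ give
$$|U_{t,i}|\le\ell^m\big(\alpha(t-\ell^6)+\sqrt h\big)+e^{-\ell/2}.$$
On the complement, (9) and Hölder's inequality give
$$\|(L_{t,i}-X_{t,i})\mathbf 1_{\mathcal E^c}\|_{L^2}\le C\ell t^{d+1}e^{-\ell/4}.$$
Since $\ell^6\le t\le e^{\ell/C_0}$, we have $C\ell te^{-t/2}+e^{-\ell/2}+C\ell t^{d+1}e^{-\ell/4}\le e^{-\ell/8}$ for $C_0$ large. Adding the three estimates proves (2). ∎

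# Appendix

We use the following known facts.

**(F1)** A real log-concave variable $\xi$ with standard deviation $\varsigma$ has density at most $1/\varsigma$, and $\mathbb P(|\xi-\mathbb E\xi|>u\varsigma)\le e^{1-u}$ (Lovász and Vempala, 2007). In particular, if $\xi$ lies in an interval of length $w$ with probability at least $1/2$, then $\varsigma\le2w$.

**(F2)** For bounded $\varphi$ and the stationary diffusion $X$,
$$\mathbb E\exp\int_0^T\varphi(X_s)\,ds\le\exp\Big(T\sup_{\pi(u^2)=1}\big\{\pi(\varphi u^2)-\pi(|\nabla u|^2)\big\}\Big)$$
(Wu, 2000).

**(F3)** If $Q_t$ is the Langevin semigroup of a log-concave law $\rho$, then $\mathrm{KL}(\nu Q_t\|\rho)\le W_2^2(\nu,\rho)/(4t)$ (Bobkov, Gentil and Ledoux, 2001).

**(F4)** If the potential of $\rho$ has Hessian between $aI$ and $bI$, with $a>0$, then one Gibbs update at a uniform site multiplies $\mathrm{KL}(\cdot\|\rho)$ by at most $1-a/(bp)$ (Ascolani, Lavenant and Zanella, 2024). They prove this through the inequality $\operatorname{Ent}_\rho g\le(b/a)\sum_j\mathbb E_\rho\operatorname{Ent}(g\mid x_{-j})$. By linearization, the same inequality holds for variances.

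## A Proofs of the lemmas used in Theorem 1

### A.1 Proof of Lemma 1

Put $B_s=A_s+\alpha(s)I$. This matrix is local and satisfies $\alpha(s)I\preceq B_s\preceq2I$. For $h=0$, let $J$ be the flow of $-B$. For $h>0$, let $J_{s,t}$ be the time-ordered product of the matrices $I-hB_{kh}$ over $kh\in[s,t)$. The representation of $z_t$ is the variation of constants formula. The norm bound follows from $B_s\succeq\alpha(s)I$ and $h\le1/2$.

Expand $J_{s,t}$ in powers of $B$. The term of order $k$ has norm at most $(2(t-s))^k/k!$, and its $(i,j)$ entry vanishes if $k<n:=\operatorname{dist}(i,j)$. Therefore
$$|J_{s,t}(i,j)|\le\sum_{k\ge n}\frac{(2(t-s))^k}{k!}\le e^{-n}e^{2e(t-s)}\le e^{6(t-s)-n}.\qquad∎$$

### A.2 Proof of Lemma 2

The bounds on $X_{s,j}$ follow from (F1) and $\ell\ge C_0(\lambda^3+R)$.

Let $\mathbf e_j$ be the $j$th basis vector. Smoothness gives $f(x-a\mathbf e_j)\le f(x)-a\partial_jf(x)+a^2/2$. After exponentiating and integrating, we get $\mathbb Ee^{a\partial_jf(X_s)}\le e^{a^2/2}$ for all real $a$. This bounds the fourth moment.

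By Jensen's inequality, the average of $|\partial_jf(X_u)|$ over $[s,s+\tau]$ exceeds $\ell/2$ with probability at most $2e^{-\ell^2/8}$. The supremum of the Brownian part of the increment exceeds $\ell\sqrt\tau/2$ with probability at most $2e^{-\ell^2/16}$. Since $\tau\le\sqrt\tau$, the last claim follows. ∎

### A.3 Proof of Lemma 3

Consider one window, say $[0,T]$, and set
$$E=\int_0^T\langle A_su_s,u_s\rangle\,ds=\tfrac12\big(|u_0|^2-|u_T|^2\big).$$
Since $|\dot u_s|^2\le2\langle A_su_s,u_s\rangle$, we have $|u_s-u_0|^2\le2TE$. The triangle inequality for the seminorm $(\int_0^T\langle A_s\cdot,\cdot\rangle ds)^{1/2}$ gives
$$\sqrt{T/(2\kappa)}\,|u_0|\le\Big(\int_0^T\langle A_su_0,u_0\rangle\,ds\Big)^{1/2}\le\sqrt E+2T\sqrt E\le3T\sqrt E.$$
Hence $|u_T|\le e^{-1/(18\kappa T)}|u_0|$.

The norm of $u$ never increases, and an interval of length $\ell^6$ contains at least $\ell^4/2$ full windows. The total factor is thus at most $e^{-\ell^2/(36\kappa)}\le e^{-\ell}$. ∎

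### A.4 Proof of Lemma 4

Let $\varphi$ be centered under $\pi$, with $|\varphi|\le v\le1/(2\kappa)$. If $\pi(u^2)=1$ and $y^2=\operatorname{Var}_\pi u$, the Poincaré inequality gives
$$\pi(\varphi u^2)-\pi(|\nabla u|^2)\le2vy+vy^2-y^2/\kappa\le2\kappa v^2.$$
By (F2),
$$\mathbb E\exp\int_0^T\varphi(X_s)\,ds\le e^{2\kappa v^2T}.\tag{10}$$

Fix a window $[a,a+T]$, a number $\theta\in[0,1]$, and sites $j,k$ with $\operatorname{dist}(j,k)\le1$. Put $g=\partial_j\partial_kf-\pi(\partial_j\partial_kf)$. Then $|g|\le2$, and $g$ depends only on the coordinates in $B(j,1)$. Let $P_j$ be the projection on these coordinates, and define on the window
$$X'_s=X_s+\theta\min(s-a,1)P_jU_s.$$
Then $X'_a=X_a$ and
$$dX'_s=(-\nabla f(X'_s)+\eta_s)\,ds+\sqrt2\,dW_s,$$
where $\eta$ is adapted and $|\eta_s|\le9\Delta^{3/2}/\ell$. By Girsanov's theorem, there is an equivalent probability $\mathbb Q$ under which $X'$ is a stationary solution of (LD) on the window, and
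$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp\big(81\Delta^3T/(2\ell^2)\big)\le C.$$

Let $S_\theta=\int_a^{a+T}g(X_s+\theta U_s)\,ds$. It differs from $\int_a^{a+T}g(X'_s)\,ds$ by at most $4$. For $|b|\le1/(8\kappa)$, the Cauchy–Schwarz inequality and (10) with $\varphi=2bg$ give
$$\mathbb Ee^{bS_\theta}\le Ce^{16\kappa b^2T}.$$
By Jensen's inequality, the same bound holds for $S=\int S_\theta\,\mu(d\theta)$. Taking $x=1/(2\kappa\Delta)$ and $b=\pm x/(32\kappa)$, we find
$$\mathbb P(|S|>xT)\le C\exp\Big(-\frac{\ell^2}{256\kappa^3\Delta^2}\Big)\le\frac{e^{-2\ell}}\Delta.$$

There are at most $t$ windows and at most $\Delta|\Lambda|$ relevant pairs $(j,k)$. Outside the union of these events, each averaged block differs from the corresponding block of $\mathbb E\nabla^2f(X)$ by a symmetric local matrix with entries at most $x$ in absolute value. Such a matrix has norm at most $\Delta x=1/(2\kappa)$. The claim follows from (3). ∎

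## B Proofs of Propositions 1 and 2

In Proposition 1, the conditions of Theorem 1 hold when $C$ is large. We have $\beta(t)=\ell$ and $\alpha(t-\ell^6)=0$. The right-hand side of (2) is then at most $e^{-\ell/10}+\ell^m\sqrt h$, which proves (a) and (b).

For (c), apply (a) with accuracy $\varepsilon/p$ and sum over the coordinates to get $W_2(\nu_t,\pi)\le\varepsilon$. The penalty vanishes on $[t,t+1]$, so (F3) and Pinsker's inequality give the bound in total variation.

In Proposition 2, take $\ell=C_0\log t$, where we may assume $C_0\ge8$. The hypothesis on $t$ ensures that $\ell\ge C_0(\lambda^3+R)$ and $(d+2)\ell^m\le t/2$. The penalty equals $\ell^{-m}$ when $d+2+s=(d+2)\ell^m$. Therefore
$$e^{-\beta(t)}\le\big((d+2)\ell^m/t\big)^{d+2},\qquad\alpha(t-\ell^6)\le C/t,\qquad e^{-\ell/8}\le1/t.$$
Substituting in (2) proves the claim. ∎

## C Proof of Theorem 2

**Lemma 6.** *Each $\rho=\pi^{(k)}$ satisfies $\operatorname{Cov}(\rho)\preceq C\ell^6I$ and $\rho(\|x\|_\infty\le2\ell^2)\ge1/2$.*

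*Proof.* Write $\rho\propto\pi e^{-\langle\Gamma x,x\rangle/2}$. Apply Lemma 5 with $\Lambda=\{1,\dots,p\}$, $h=0$, $\Gamma_s=\Gamma$, $\alpha\equiv\gamma$ and $t=e^{\ell/8}$. Then $Y$ is the Langevin diffusion of $\rho$, started from $X_0\sim\pi$.

Its linearized flow $J_{s,t}$ is generated by $-(\nabla^2f(Y_s)+\Gamma)$ and has norm at most one. By Lemmas 5(c) and 3, with probability at least $1-e^{-\ell}$ its norm is at most $e^{-\ell}$ whenever $t-s\ge\ell^6$. For a unit vector $v$, the Poincaré inequality for the product of $\pi$ and the Wiener measure gives
$$\operatorname{Var}\langle v,Y_t\rangle\le\kappa\,\mathbb E\|J_{0,t}\|^2+2\int_0^t\mathbb E\|J_{s,t}\|^2ds\le\kappa+2\ell^6+4te^{-\ell}\le3\ell^6.\tag{11}$$

We next check that the law of $Y_t$ is close to $\rho$. By Jensen's inequality, $d\rho/d\pi\le e^{\gamma\mathbb E|X_0|^2/2}\le e^p$. So (F1) gives
$$\rho\big(|x_j|>R+(p+3)\sqrt\lambda\big)\le e^{-2}.$$
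Using (F1) again, together with Chebyshev's inequality to locate the mean, we get $\rho(x_j^2)\le C\ell^2p^2$. Hence $W_2^2(\pi,\rho)\le C\ell^2p^3$. By (F3) and the choice of $\ell$, the law of $Y_t$ is within $1/8$ of $\rho$ in total variation.

The second claim now follows from Lemma 5(a). By (11), some interval of length $7\ell^3$ contains $\langle v,Y_t\rangle$ with probability at least $3/4$. It therefore contains $\langle v,x\rangle$ with $\rho$-probability at least $5/8$, and (F1) gives the first claim. ∎

**Spectral gap of the Gibbs dynamics.** By Lemma 6 and the KLS theorem, $\rho=\pi^{(k)}$ has Poincaré constant $\kappa'\le C\ell^6$. Let $\xi\sim\rho$ and $\xi'=\xi+Z$, where $Z$ is an independent standard Gaussian vector. The law of $\xi'$ has Poincaré constant at most $\kappa'+1$. Given $\xi'$, the potential of $\xi$ has Hessian between $I$ and $3I$, so $\operatorname{Cov}(\xi\mid\xi')\preceq I$.

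For bounded $g$, the gradient of $\mathbb E[g(\xi)\mid\xi']$ equals $\operatorname{Cov}(g(\xi),\xi\mid\xi')$, whose squared norm is at most $\operatorname{Var}(g\mid\xi')$. Applying (F4) conditionally on $\xi'$, we obtain
$$\operatorname{Var}_\rho g\le(\kappa'+2)\,\mathbb E\operatorname{Var}(g\mid\xi')\le3(\kappa'+2)\sum_j\mathbb E\operatorname{Var}(g\mid\xi',\xi_{-j})\le C\ell^6\sum_j\mathbb E\operatorname{Var}(g\mid\xi_{-j}).$$
Thus the Gibbs semigroup $S_\tau$ of $\rho$, with clocks of rate one at all sites, has spectral gap at least $1/(C\ell^6)$.

**Stage $k\ge1$.** The density $w=d\pi^{(k-1)}/d\pi^{(k)}$ is proportional to $e^{-\gamma x_k^2/2}$. By Lemma 6, $w\le4$. With $\tau=\ell^8$, the spectral gap gives $\|S_\tau w-1\|_{L^2(\rho)}\le e^{-\ell}$.

Let $S'_\tau$ be the semigroup that updates only the sites of $B(k,r)$, with $r=\ell^9$. Run both dynamics from the same point with the same clocks and the same random inputs. A first disagreement at a site of the ball requires an earlier disagreement at a neighbour. A disagreement at $k$ therefore requires a path of $r$ distinct sites, starting at $k$, whose clocks ring at decreasing times. Consequently
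$$\sup|S_\tau w-S'_\tau w|\le4(\Delta\tau)^r/r!\le e^{-\ell}.$$
By reversibility, stage $k$ maps $\pi^{(k-1)}$ to the law with density $S'_\tau w$ with respect to $\pi^{(k)}$. This law is within $e^{-\ell}$ of $\pi^{(k)}$ in total variation.

**Stage 0 and conclusion.** Since $\mathbb E\nabla f(X_0)=0$, we have $|\nabla f(0)|^2\le\mathbb E|X_0|^2\le p\ell^2$. The log-Sobolev inequality of the $\gamma$-strongly log-concave law $\pi^{(0)}$ gives
$$\mathrm{KL}\big(\mathcal N(0,I)\,\|\,\pi^{(0)}\big)\le\frac1{2\gamma}\mathbb E|\nabla f(Z)+(\gamma-1)Z|^2\le Cp\ell^2/\gamma.$$
By (F4), stage 0 multiplies this divergence by at most $e^{-\ell}$. Errors in total variation add over the stages, so the final error is at most
$$(Cp\ell^{m+2}e^{-\ell})^{1/2}+pe^{-\ell}\le\varepsilon.$$
The expected number of updates is at most $2p\ell^{m+1}+pV(1+\ell^9)^d\ell^8\le p\ell^{9d+12}$. ∎

## D Proof of Theorem 3

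In this appendix, constants may depend on all the fixed parameters, but not on $H$. Put $a=9+4K$, with $K=0$ in part (b), and fix an integer $q\ge4a+10$.

### D.1 The target

Let $H$ be a large power of two. Consider a tree with leaves at height $0$ and root at height $H$. A vertex at height $r\ge1$ has $b_r$ children, where $b_r=2^q$ if $r\in\{1,2,4,\dots,H\}$ and $b_r=1$ otherwise. The number $N_r$ of vertices at height $r$ satisfies
$$N_0=(2H)^q,\qquad N_r\le N_0(1+r)^{-q}.$$
So the tree has between $N_0$ and $2N_0$ vertices.

A ball of integer radius $n\ge1$ lies within $2n$ generations below one vertex. Any $2n$ consecutive integers include at most $\log_2(4n)$ powers of two. The ball therefore has at most $(2n+1)(4n)^q$ vertices, and the growth condition holds with $d=q+1$.

Let $r(i)$ denote the height of $i$ and $i^+$ its parent. Define
$$\langle z,Qz\rangle=\sum_{i\ne\text{root}}\Big(z_i-\frac{z_{i^+}}{\sqrt{b_{r(i)+1}}}\Big)^2,\qquad F(z)=\frac1{16}\langle z,Qz\rangle+\sum_ig(z_i),$$
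where $g(x)=\sqrt{1+\eta^2x^2}$ and $\eta=\min\{1/2,R2^{-3q/2}\}$. The potential is $f(x)=F(x+R\mathbf 1)$.

We have $0\preceq Q\preceq4I$, $|g'|\le\eta$ and $0<g''\le1/4$. Thus $0\preceq\nabla^2f\preceq\frac34I$. Since $F$ is even, each coordinate of $\pi$ has mean $-R$.

By the Brascamp–Lieb inequality, the covariance is at most $\operatorname{diag}(\mathbb E[1/g''(z_i)])$, with $z$ distributed proportionally to $e^{-F}$. By Prékopa's theorem, the density of $z_i$ is $e^{-g}$ times an even log-concave function, which is non-increasing in $|z_i|$. The function $1/g''(x)=\eta^{-2}(1+\eta^2x^2)^{3/2}$ increases with $|x|$. Its expectation is therefore at most its expectation under the density proportional to $e^{-g}$. This gives a bound $\lambda$ that does not depend on $H$.

### D.2 Proof of (a)

Put $Z_t=L_t+R\mathbf 1$ and $u(t)=\mathbb EZ_t$. The vector $u(t)$ is the error in the mean.

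We first show that $u\ge0$. Let $Z'$ solve $dZ'=-(\nabla F(Z')+\alpha Z')\,dt+\sqrt2\,dW$ with $Z'_0=0$. By symmetry, $\mathbb EZ'_t=0$. The difference $x=Z-Z'$ satisfies
$$\dot x=-(A_t+\alpha I)x+\alpha R\mathbf 1,\qquad x_0=R\mathbf 1,$$
where $A_t$ is an average of Hessians of $F$. The off-diagonal entries of $A_t$ are non-positive, so $x\ge0$, and hence $u\ge0$.

Let $y_r=N_r^{-1/2}\sum_{r(i)=r}u_i$. Let $\mathcal D$ be the Laplacian of the path $\{0,\dots,H\}$, that is, $(\mathcal Dy)_r=\sum_{|r'-r|=1}(y_{r'}-y_r)$. Because $N_{r-1}=b_rN_r$, the map $u\mapsto y$ sends $Qu$ to $-\mathcal Dy$. Therefore
$$\dot y_r\ge\tfrac18(\mathcal Dy)_r-\alpha y_r-\eta\sqrt{N_r}.\tag{12}$$

We test (12) against a profile that moves up the tree. Define $\chi(x)=(x-1)_+^2$ for $x\le2$ and $\chi(x)=2-(3-x)_+^2$ for $x\ge2$. Set
$$s=\sqrt{4+t},\qquad w_r(t)=\chi(r/s),\qquad 0\le t\le t_1:=H^2/16.$$
For large $H$, we have $w_0=w_1=0$ and $w_{H-1}=w_H=2$. We claim that
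$$\dot w+\tfrac18\mathcal Dw\ge-9w/s^2.\tag{13}$$
Write $x=r/s$, so that $s^2\dot w_r=-x\chi'(x)/2$. There are three cases.

* If $x\le1$, then $w_r=\dot w_r=0$ and $(\mathcal Dw)_r\ge0$.
* If $1<x\le3/2$, then $s^2(\mathcal Dw)_r\ge1$ and $s^2\dot w_r\ge-\frac32(x-1)\ge-\frac18-9(x-1)^2$.
* If $x>3/2$, then $w_r\ge1/4$, $s^2\dot w_r\ge-2$ and $s^2(\mathcal Dw)_r\ge-2$.

This proves (13).

Now let $\Phi(t)=\sum_rw_ry_r$. We have $\alpha\le4K/s^2$ and
$$\sum_rw_r\sqrt{N_r}\le2\sqrt{N_0}\,s^{1-q/2}.\tag{14}$$
Since $y\ge0$ and $\mathcal D$ is symmetric, (12)–(14) give
$$\frac d{dt}\big(s^{2a}\Phi\big)\ge-2\eta\sqrt{N_0}\,s^{2a+1-q/2}\ge-2\eta\sqrt{N_0}\,s^{-4}.$$
Moreover $\Phi(0)\ge y_4(0)=R\sqrt{N_4}\ge\eta\sqrt{N_0}$ and $\int_0^\infty s^{-4}dt=1/4$. Hence
$$s^{2a}\Phi(t)\ge\tfrac12\eta\sqrt{N_0},\qquad t\le t_1.\tag{15}$$
As $y_r\le\sqrt{N_r}\max_iu_i$, inequalities (14) and (15) imply
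$$\max_iu_i(t)\ge\tfrac14\eta s^{q/2-1-2a}\ge\tfrac14\eta t^2.$$

The linearized flow of PLD has norm at most one. The Poincaré inequality on Wiener space thus gives
$$\operatorname{Var}\langle v,Z_t\rangle\le2t|v|^2.\tag{16}$$
By Chebyshev's inequality, applied to the worst coordinate under $\nu_t$ and under $\pi$, the total variation distance is at least $1/2$ once $t$ exceeds a constant. Finally, $t_1\ge p^c$ for some $c>0$, and the smallest admissible $q$ gives $d\le16K+48$. ∎

### D.3 Proof of (b)

We add coordinates that are dragged along by the large errors and then return slowly. Take $\alpha=0$ and $q\ge\max\{4a+12,(2a+5)/\delta\}$, and put
$$A=\sqrt{N_0}\,H^{-2a-4}.$$
Let $\mathcal T$ be the set of vertices of height greater than $H/8$. Then $|\mathcal T|\le2^{3q}H$.

Attach a new pendant vertex $i'$ to each $i\in\mathcal T$, and add $\psi(z_i-z_{i'})+g(z_{i'})$ to $F$. Here $\psi$ is an even $C^2$ function that vanishes on $[-A,A]$, with $0\le\psi''\le1/8$ everywhere and $\psi''=1/8$ outside $[-A-1,A+1]$. It satisfies
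$$\psi'(x)\ge\tfrac18(x-A-1),\qquad\psi'(x)\ge-\tfrac18(-x-A)_+.\tag{17}$$

The Hessian is now at most $I$, the volumes of balls at most double, and $p\le4N_0$. The function $F$ remains even and convex, with non-positive mixed derivatives. So the covariance bound, the inequality $u\ge0$ and (16) remain valid. With $\varphi_i=\mathbb E\psi'(Z_i-Z_{i'})$, we have $|\dot u_{i'}-\varphi_i|\le\eta$.

*Some $u_{i'}$ exceeds $A$ by time $t_1$.* Suppose not. Then (17) gives $\varphi_i\ge u_i/8-A$, while $\int_0^{t_1}\varphi_i\,dt\le A+\eta t_1$. It follows that
$$\sum_{i\in\mathcal T}\int_0^{t_1}\big(u_i+|\varphi_i|\big)\,dt\le CAH^3=C\sqrt{N_0}\,H^{-2a-1}.\tag{18}$$
The new forces decrease $\dot\Phi$ by at most $2\sum_{i\in\mathcal T}|\varphi_i|$. Since $s\le H$, (18) shows that (15) still holds for large $H$, with $1/4$ in place of $1/2$.

For $t\in[H^2/64,t_1]$, the profile $w$ is supported on heights greater than $H/8$. Hence $\Phi\le2\sum_{i\in\mathcal T}u_i$ at these times. Integrating over this interval shows that the left-hand side of (18) is at least $c\sqrt{N_0}\,H^{2-2a}$. This is a contradiction for large $H$.

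*That coordinate returns slowly.* Let $i'$ be such a coordinate, and note that $t_1\le A/4$. Suppose that $t\le A/4$ and $u_{i'}(t)\le A/2$. Then $\xi=Z_{t,i'}-Z_{t,i}$ has mean at most $A/2$ and, by (16), variance at most $4t$. Using $(x-A/2)_+\le x^2/(2A)$, we get $\mathbb E(\xi-A)_+\le2t/A$. By (17), $\varphi_i\ge-1/16$, and so $\dot u_{i'}\ge-1$.

Thus $u_{i'}$ decreases at speed at most one below the level $A/2$. At time $t=A/4$, the variable $Z_{t,i'}$ therefore has mean at least $A/4$ and variance at most $A/2$. Under the target, it has mean zero and variance at most $\lambda$. Chebyshev's inequality gives $\|\nu_{A/4}-\pi\|_{\rm TV}\ge1/2$ for large $H$. The same holds at all earlier times, because this distance is non-increasing when $\alpha=0$.

Finally, $p\le4(2H)^q$ and $q\delta\ge2a+5$ imply $A/4\ge p^{1/2-\delta}$ for large $H$. ∎
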